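\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\SA}{\mathfrak{S}}
\newcommand{\PR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Tr}{Tr}

\title{Deep Q-Learning Beyond the Regularity Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
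The maximum in the Bellman equation creates kinks. Even for analytic data, the value function of a uniformly elliptic controlled diffusion need not be three times differentiable, so approximation rates based on its regularity saturate. We prove that deep ReLU networks escape this limit. Suppose that the coefficients have H\"older smoothness $\alpha$ in time and state, with $\alpha>0$ arbitrarily large, and are analytic in the action. Suppose also that the noise is uncontrolled, or more generally that the optimal covariance is H\"older continuous. Then networks of size $\eps^{-d/(2+\alpha)}$, up to logarithms, approximate the value function at any given time within $\eps$. This is the rate of the linear problem with a single action, and it requires no hypothesis on the set where the optimal action switches. For smooth data the size is $\eps^{-o(1)}$, whereas a fixed basis, such as a DeepONet trunk, can need $c\eps^{-d/4}$ functions. For additive noise and polynomial dependence on the action, we also construct one network of size $\eps^{-(d+2)/\alpha-o(1)}$ that solves every problem in a H\"older ball from point samples of its data. This exponent is optimal. The results carry over to Q-learning targets with a small time step. They concern approximation in fixed dimension and do not address training.
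\end{abstract}

\noindent\textbf{Keywords:} Q-Learning Theory, Hamilton--Jacobi--Bellman Equations, Neural Operators, Semialgebraic Geometry, Approximation Theory.

\section{Introduction}

This paper asks how large a neural network must be to represent the targets of Q-learning for a controlled diffusion. The usual answer has two steps: show that the target lies in a H\"older ball, then apply an approximation theorem for that ball. \citet{qi} carries out this program for uniformly elliptic diffusions with $\alpha$-H\"older coefficients, $0<\alpha<1$. The Bellman iterates are then $C^{2,\alpha}$ in the state. Under a capacity hypothesis on the network, this leads to the width bound
\begin{equation}\label{eq:qi}
\eps^{-\frac d{2+\alpha}}\,\delta^{-\frac{(3+\alpha)d}{2(2+\alpha)}}+(\eps\delta)^{-d_a}
\end{equation}
for accuracy $\eps$, time step $\delta$, state dimension $d$ and action dimension $d_a$.

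This route cannot be pushed much further. With one action the equation is linear, and the solution is $C^{2+\alpha}$ for every noninteger $\alpha>0$. With a choice of actions, third derivatives can jump where the optimal action switches, however smooth the data are. The switching set is itself an unknown of the problem. It may be singular, and it moves when the data change.

We show that this loss of regularity costs deep networks only logarithmic factors. On a small space-time cylinder of radius $h$, the Bellman equation is a small perturbation of a heat equation, so each Picard step gains a power of $h$. Any prescribed order of accuracy is therefore reached after a \emph{bounded} number of maximizations and integrations. These operations do not preserve smoothness. They do preserve semialgebraic complexity, up to a polynomial and an exponentially small error. Hence the value function on each cylinder, including its kinks, is described to high order by a network of polylogarithmic size.

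\subsection{Main Contributions}

First, we obtain the exponent $d/(2+\alpha)$ for every noninteger $\alpha>0$ (Theorem~\ref{thm:main}). It is optimal among networks with bounded weights and polylogarithmic depth. For smooth data the size is $\eps^{-o(1)}$, and for analytic data it is $\eps^{-C/\log\log(1/\eps)}$. Finite action sets and bang-bang drift controls are allowed, with no action gap, transversality or free-boundary regularity.

Second, we construct a neural operator of arbitrarily high order (Theorem~\ref{thm:operator}). A single network reads samples of the drift and the rewards and returns the value function and its gradient. Up to a factor $\eps^{-o(1)}$, its size is the number of samples needed merely to integrate the reward.

Third, we show that nonlinear approximation is essential. For one fixed analytic control system with a family of analytic terminal rewards, every fixed basis needs at least $c\eps^{-d/4}$ elements (Proposition~\ref{prop:barrier}). On the same family, our operator has size $\eps^{-o(1)}$.

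Fourth, we transfer the bounds to Bellman iterates and greedy policies with small time step (Corollary~\ref{cor:iterates}). Unlike \eqref{eq:qi}, they stay bounded as $\delta\to0$, and $d_a$ does not appear in the power of $1/\eps$.

Two of our hypotheses are stronger than those of \citet{qi}. We require more than Lipschitz dependence on the action, and we show that some such condition is necessary. We also exclude bang-bang control of the \emph{volatility}, which remains open. Both points are discussed in Appendix~\ref{app:discussion}.

\subsection{Literature Review}

Rates for ReLU networks on smoothness classes go back to \citet{yar} and underlie the analyses of deep Q-learning by \citet{fan} and \citet{qi}. Faster rates than global smoothness suggests are known when the singularities have a prescribed structure. Examples are smooth interfaces \citep{pv}, points and edges \citep{mops}, and sets definable in an o-minimal structure \citep{kp}. We assume no such structure for the solution of the Bellman equation, and we do not prove that it has one.

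For nonlinear parabolic equations and control problems, \citet{hjkn} and \citet{rz} obtain networks whose size is polynomial in the dimension and in $1/\eps$. Our question is complementary: the dimension is fixed and we seek the right power of $\eps$. \citet{fto} build neural operators from Picard iteration, and \citet{bss} treat convex monotone semigroups. High-order finite element methods for Bellman equations have error bounds in terms of the piecewise Sobolev regularity of the solution \citep{ss}. We know of no earlier result of arbitrarily high order for general nonsmooth Bellman Hamiltonians with assumptions on the data alone. The limitation of the linear trunk of a DeepONet \citep{deeponet} was shown for hyperbolic problems by \citet{lmhm}. Our lower bound uses the Fourier argument of \citet{barron}.

Several of our tools are borrowed. Cutting a semialgebraic function at the sign changes of its derivatives is the method of \citet{yomdin} and \citet{gromov}, and parametrizations of polynomial complexity are due to \citet{bn}. We need a variant that is stable under integration, and we prove it from the standard facts of real algebraic geometry. The emulation of arithmetic by networks follows \citet{yar} and \citet{telg}; see also \citet{kbkcs}. Medians of shifted networks were used by \citet{lsyz}. Splitting a heat potential into near and far parts is standard \citep{gs}, and recovering small scales from large ones is the idea behind approximate inertial manifolds \citep{fmt}.

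\section{Preliminaries and Problem Formulation}

\subsection{The Stochastic Control Problem}

We choose the unit of time so that the horizon is $1$. The state follows
\[
dX_s=b(s,X_s,a_s)\,ds+\sigma(s,X_s,a_s)\,dW_s,\qquad X_t=x\in\R^d,
\]
in the weak sense, with actions in $\A\subset\R^{d_a}$. The value function is
\[
V^*(t,x)=\sup_{a}\E\Big[\int_t^1r(s,X_s,a_s)\,ds+g(X_1)\Big].
\]
With $\Sigma=\sigma\sigma^\top$, it solves $\partial_tV^*+F(t,x,\nabla V^*,\nabla^2V^*)=0$ and $V^*(1,\cdot)=g$, where
\[
F(t,x,p,M)=\max_{a\in\A}\Big\{\tfrac12\Tr\big(\Sigma(t,x,a)M\big)+b(t,x,a)\cdot p+r(t,x,a)\Big\}.
\]
For $1/\delta\in\mathbb N$ and $t_i=1-i\delta$, the Bellman iterates are $Q^{(0)}=g$ and
\[
Q^{(i+1)}(x,a)=\E\Big[\int_{t_{i+1}}^{t_i}r(s,X_s,a)\,ds+\sup_{a'}Q^{(i)}(X_{t_i},a')\ \Big|\ X_{t_{i+1}}=x\Big],
\]
where $a$ is held fixed during the step. Errors are measured on $\St=[0,1]^d$.

\subsection{Assumptions: Smoothness and Noise}

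For $z=(t,x)$ put $|z|=\max(|t|^{1/2},|x|_\infty)$, and define the backward cylinder
\[
Z_h(z_0)=\{z:|z-z_0|\le h,\ t\le t_0\}.
\]
For noninteger $s>0$, $C^s$ denotes the parabolic H\"older space $C^{s/2,s}([0,1]\times\R^d)$. Its elements differ from their parabolic Taylor polynomials at $z_0$ by $O(|z-z_0|^s)$. Throughout, $\alpha>0$ is a noninteger.

\begin{assumption}[Data]\label{ass:data}
The set $\A$ is compact and semialgebraic, $\Sigma\ge\nu I$ with $\nu>0$, and $\|g\|_{C^{2+\alpha}}\le K$. The map $a\mapsto(\Sigma,b,r)(\cdot,\cdot,a)\in C^\alpha$ is bounded by $K$ on $\A$ and extends to a $C^\infty$ map on a neighborhood of $\A$. If the extension can be chosen real analytic, we say that the data are \emph{analytic in the action}.
\end{assumption}

\begin{assumption}[Continuous Optimal Covariance]\label{ass:noise}
The function $F$ is differentiable in $M$. For some $\mu\in(0,1]$ and every $R$, the derivative $\partial_MF$ is $\mu$-H\"older on $[0,1]\times\R^d\times\{|p|+|M|\le R\}$.
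\end{assumption}

Here $\partial_MF=\frac12\Sigma(t,x,a)$ for any maximizing action $a$. No differentiability in $p$ is required.

\begin{example}
Assumption~\ref{ass:noise} follows from Assumption~\ref{ass:data} whenever $\sigma=\sigma(t,x)$. If $\A$ is finite, analyticity in the action is automatic. The tracking example of \citet{qi}, with a semialgebraic action set, satisfies both assumptions for every $\alpha$. For controlled volatility, take $a=(a',c)$ with $c\in[1,2]$, $\Sigma=c\Sigma_0(t,x)$, $b=b(t,x,a')$ and $r=r_0(t,x,a')-c^2$. Assumption~\ref{ass:noise} holds because $s\mapsto\max_{1\le c\le2}(cs-c^2)$ is $C^{1,1}$.
\end{example}

We use the classical Evans--Krylov--Safonov estimate \citep{krylov,wang,lieb}. Under Assumption~\ref{ass:data}, $V^*$ is the unique bounded classical solution of the Bellman equation, and
\begin{equation}\label{eq:ek}
\|V^*\|_{C^{2+\gamma}}\le C
\end{equation}
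for some $\gamma\in(0,\min(\alpha,1))$ and $C$ depending only on $d,\nu,K,\alpha$. For uncontrolled $\sigma$ this follows from linear Schauder theory. Below, constants $c,C$ may depend on the dimensions, on $\A$ and on the bounds in the assumptions. They never depend on the accuracy or the time step.

\subsection{Networks and Semialgebraic Complexity}

A \emph{network} is a directed acyclic graph. Each non-input node computes an affine function of its predecessors, with coefficients in $[-2,2]$, optionally followed by $s\mapsto\max(s,0)$. Its \emph{size} is the number of nodes and edges, and its \emph{depth} is the length of a longest path.

For a finite family $\mathcal P$ of real polynomials, a \emph{$\mathcal P$-cell} is a nonempty set obtained by prescribing the sign ($+$, $-$ or $0$) of every member of $\mathcal P$.

\begin{definition}[Complexity]
Let $D\ge2$. A set has \emph{complexity at most $D$} if it is a union of $\mathcal P$-cells for a family of at most $D$ polynomials of degree at most $D$. We write $f\in\SA(D)$ if the graph of $f$ has complexity at most $D$.
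\end{definition}

The coefficients of the polynomials are unrestricted, and $f$ may be discontinuous.

\section{Local Structure of the Value Function}\label{sec:local}

\subsection{The Regularity Barrier}

The following example shows that neither smoothness of the solution nor a fixed basis can give high-order rates.

\begin{proposition}[Saturation of Linear Methods]\label{prop:barrier}
Let $\A$ be the closed unit ball of $\R^d$, $b=a$, $\sigma=\sqrt2I$ and $r=0$. For $|e|=1$ and $c\in\R$, let $V_{e,c}$ be the value function at time $0$ for $g(x)=\cos(e\cdot x+c)$. Then $V_{e,c}\notin C^3(\R^d)$. Moreover, for small $\eps$, any linear space that approximates every $V_{e,c}$ within $\eps$ on $\St$ has dimension at least a constant times $\eps^{-d/4}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

The outputs of a DeepONet lie in the span of its trunk functions and a constant. The bound therefore applies to its width, whatever its branch network and sensors are.

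\subsection{Local Models of High Order}

We reverse time and subtract the terminal reward:
\[
v(t,x)=V^*(1-t,x)-g(x)\quad(0\le t\le1),\qquad v=0\quad(t<0).
\]
For $t>0$ we have $\partial_tv=\bar F(z,J)$, where $J=(\nabla v,\nabla^2v)$ and
\[
\bar F(t,x,p,M)=F\big(1-t,x,\nabla g(x)+p,\nabla^2g(x)+M\big).
\]
Since $J=0$ at $t=0$, estimate \eqref{eq:ek} shows that $J$ is bounded and $\gamma$-H\"older on $(-\infty,1]\times\R^d$. Fix a closed coordinate box $\mathcal B_0$ containing its range.

\begin{definition}[Local Model]
Let $0\le\omega\le1$. The Hamiltonian has an \emph{$(h,\omega,D)$-model} if, for every $z_0\in[0,1]\times\R^d$, the function $\bar F$ is within $\omega$ of a function in $\SA(D)$ on $(Z_h(z_0)\cap\{t\ge0\})\times\mathcal B_0$.
\end{definition}

Such models come from Taylor expansion of the data inside the maximum. The next theorem turns a model of the Hamiltonian into a model of the solution.

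\begin{theorem}[Local Networks]\label{thm:local}
Under Assumptions~\ref{ass:data} and~\ref{ass:noise}, put $\kappa=\gamma\mu$. There are $C$ and $h_*>0$ with the following property. Suppose that the Hamiltonian has an $(h,\omega,D)$-model with $h\le h_*$. Let $k\ge1$ and $n\ge k+\log_2(1/h)$ be integers. Then for every $z_0\in[0,1]\times\R^d$ there is a network with input $z-z_0$ and size at most $(D+n)^{C^k}$ whose outputs $(\Psi,\Psi')$ satisfy
\[
h^{-2}|v-\Psi|+h^{-1}|\nabla v-\Psi'|\le C\big(\omega+(Ch^\kappa)^k+2^{-n}\big)\quad\text{on }Z_{2^{-k-1}h}(z_0).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The small exponent $\gamma$ in \eqref{eq:ek} determines how many steps $k$ are needed. It places no limit on the attainable order.

\section{Universal Approximation Analysis}

\subsection{Main Theorem: The Linear Rate at Every Smoothness}

\begin{theorem}[Approximation Beyond Regularity]\label{thm:main}
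Under Assumptions~\ref{ass:data} and~\ref{ass:noise}, for every sufficiently small $\eps$ there is a network whose outputs satisfy
\[
|\Psi-V^*|\le\eps,\qquad|\Psi'-\nabla V^*|\le\eps^{\frac{1+\alpha}{2+\alpha}}\qquad\text{on }[0,1]\times\St,
\]
with the following bounds.
\begin{enumerate}[label=(\roman*),wide]
\item If the data are analytic in the action, the size is at most $\eps^{-\frac{d+2}{2+\alpha}}\log^C(1/\eps)$ and the depth is at most $\log^C(1/\eps)$. For approximation at a single time $t$, size $\eps^{-\frac d{2+\alpha}}\log^C(1/\eps)$ suffices.
\item In general, for every $\eta>0$, the same bounds hold with $C_\eta\eps^{-\eta}$ in place of $\log^C(1/\eps)$. In particular, if Assumption~\ref{ass:data} holds for every $\alpha$, then size $\eps^{-o(1)}$ suffices.
\item If $\Sigma,b,r,g$ extend to bounded holomorphic functions on complex neighborhoods of fixed width of their domains, then size $\eps^{-C/\log\log(1/\eps)}$ suffices.
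\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{One Network for All Problems}

In Theorem~\ref{thm:main} the weights depend on the solution. For additive noise, the network can compute the solution from the data. Fix $\alpha$, $K$, a constant invertible matrix $\sigma$, a compact semialgebraic set $\A$, and polynomials $\psi_1\equiv1,\psi_2,\dots,\psi_\ell$ on $\R^{d_a}$. Let $\mathcal D$ be the class of problems with
\[
b=\sum_{l}\psi_l(a)\,b_l(t,x),\qquad r=\sum_l\psi_l(a)\,r_l(t,x),\qquad\|b_l\|_{C^\alpha},\ \|r_l\|_{C^\alpha},\ \|g\|_{C^{2+\alpha}}\le K.
\]
This covers arbitrary finite action sets, and control-affine systems with polynomial costs and constraints.

\begin{theorem}[A Neural Operator of Arbitrary Order]\label{thm:operator}
Let $\eta>0$. For every sufficiently small $\eps$ there are at most $C_\eta\eps^{-(d+2)/\alpha}\log^d(1/\eps)$ sensor points and one network, of size at most $C_\eta\eps^{-(d+2)/\alpha-\eta}$ and depth at most $\log^{C_\eta}(1/\eps)$, with the following property. For every problem in $\mathcal D$, given the values of $b_l,r_l,g$ at the sensors and a point $(t,x)\in[0,1]\times\St$, the network returns $V^*(t,x)$ and $\nabla V^*(t,x)$ within $\eps$.
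\end{theorem}

\begin{proof}
See Appendix~\ref{app:operator}.
\end{proof}

The network alternates discrete convolutions with small nonlinear blocks acting at each grid point. Its stability comes from a contraction estimate, so it needs no monotone reconstruction and avoids the second-order limit that such reconstructions impose in \citet{qi}. The family of Proposition~\ref{prop:barrier} lies in a class $\mathcal D$ for every $\alpha$, so one network of size $\eps^{-o(1)}$ handles all of it.

\subsection{Optimality and Bellman Iterates}

\begin{proposition}[Lower Bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\roman*),wide]
\item Among networks of polylogarithmic depth, both size bounds in Theorem~\ref{thm:main}(i) are optimal in the worst case, up to powers of $\log(1/\eps)$.
\item Any map that determines $V^*(0,0)$ within $\eps$ on $\mathcal D$ from values of the data at fixed points uses at least $c\eps^{-(d+2)/\alpha}$ points. Thus the exponent in Theorem~\ref{thm:operator} is optimal at any depth.
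\end{enumerate}
\end{proposition}

\begin{corollary}[Q-Learning Targets and Greedy Policies]\label{cor:iterates}
The network of Theorem~\ref{thm:main} satisfies, for every time step $\delta$,
\[
\max_i\ \sup_{x\in\St,\,a\in\A}|Q^{(i)}(x,a)-\Psi(t_i,x)|\le\eps+C\delta^{\gamma/2}.
\]
If $\sigma$ is uncontrolled and the data are analytic in the action, there is also a network $\Psi'$ of size at most $\eps^{-(d+2)/(1+\alpha)}\log^C(1/\eps)$ with the following property. The policy that maximizes $b\cdot\Psi'+r$ at each grid time, and holds its action for time $\delta$, is $C(\eps+\delta^{\gamma/2})$-optimal from every initial state in $\St$.
\end{corollary}

\begin{proof}
Both results are proved in Appendix~\ref{app:rest}.
\end{proof}

\section{Conclusion}

Under our assumptions, maximizing over actions limits the differentiability of the value function but leaves its approximation exponent for deep networks unchanged. That exponent is determined by the smoothness of the data, as it is for a linear equation. With additive noise, the same holds for the size of a network that solves the control problem from samples. Fixed bases saturate on these problems, so the high-order rates require a representation that adapts to the switching set.

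\appendix

\section{Semialgebraic Calculus and Network Construction}\label{app:calculus}

In this appendix $\poly$ denotes a quantity bounded by $(D+n)^C$, where $C$ depends only on the number of variables. We use the following standard facts \citep{bpr}.
\begin{enumerate}[label=(F\arabic*),wide]
\item A family of $D$ polynomials of degree at most $D$ has at most $D^C$ cells.
\item (Quantifier elimination.) A set defined from sets of complexity at most $D$ by a first-order formula of fixed shape has complexity at most $D^C$. In particular, a bounded number of sums, products, compositions and suprema takes $\SA(D)$ into $\SA(D^C)$.
\item (Thom's lemma.) If a family of univariate polynomials is closed under differentiation, its cells are connected.
\item A semialgebraic function of one variable is continuous, with locally constant sign, outside a finite set.
\end{enumerate}

A sum of \emph{many} semialgebraic functions can have exponentially large degree, so we also need a smaller class. Write $f\in\PR(D)$ if there is a family of at most $D$ polynomials of degree at most $D$ such that, on each cell, $f$ is a quotient of polynomials of degree at most $D$ with nonvanishing denominator. A sum of $N$ functions in $\PR(D)$ lies in $\PR(ND)$. By (F1), $\PR(D)\subset\SA(D^C)$, and clipping to an interval takes $\PR(D)$ into $\PR(D^C)$.

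\subsection{Integration}

\begin{lemma}[Interpolation on Fibers]\label{lem:fiber}
Let $m\ge0$ and $n\ge2$, and let $f:[0,1]^m\times[0,1]\to[-1,1]$ lie in $\SA(D)$. There are $\poly$ many triples of functions $f_i,y_i,\lambda_i:[0,1]^m\to[-1,1]$ in $\SA(\poly)$, with $\lambda_i\ge0$, and functions $\ell_i:\R\to[-2^n,2^n]$, such that for almost every $x$,
\begin{equation}\label{eq:fiber}
\int_0^1\Big|f(x,y)-\sum_if_i(x)\,\ell_i\Big(\frac{y-y_i(x)}{\lambda_i(x)}\Big)\Big|\,dy\le3\cdot2^{-n}.
\end{equation}
Each $\ell_i$ is a polynomial of degree less than $n$ times the indicator of a subinterval of $[0,1]$. A term with $\lambda_i(x)\le0$ is read as zero, and every term vanishes for $y\notin[0,1]$.
\end{lemma}

\begin{proof}
\textbf{(i) Derivatives.} A cell on which no nonzero defining polynomial vanishes is open, so it cannot lie in a graph. Hence the graph of $f$ lies in the zero set of a nonzero squarefree polynomial of degree at most $D^2$. Write this polynomial as $P_0(x,y)P(x,y,w)$, where every irreducible factor of $P$ involves $w$. Then $P$ is nonconstant, and $\Delta=P_0\operatorname{Res}_w(P,P_w)$ is a nonzero polynomial of degree $\poly$. Where $\Delta\ne0$, the value $f(x,y)$ is a simple root of $P(x,y,\cdot)$.

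Consider a $y$-interval on which $\Delta(x,\cdot)\ne0$ and $f(x,\cdot)$ is continuous. There $f(x,\cdot)$ is analytic, and implicit differentiation gives
\[
\partial_y^jf=R_j(x,y,f)\,/\,P_w(x,y,f)^{2j-1},
\]
with polynomials $R_j$ of degree at most $2j\deg P$ that depend only on $P$.

\textbf{(ii) Breakpoints.} Call $(x,y)$ regular if $0<y<1$ and, near $y$, the function $f(x,\cdot)$ is continuous and each of $\Delta,P_w,R_n,R_{n+1}$ has constant sign along its graph. Let $B\subset[0,1]^{m+1}$ be the set of remaining points. It has complexity $\poly$ by (F2), and its fibers $B_x$ are finite by (F4).

Take a family defining $B\cap\{y<1\}$ and close it under $\partial_y$. By (F3), each cell contained in this set meets each fiber in at most one point. It is therefore the graph of a function $y_c(x)$. Let $\lambda_c(x)$ be the distance from $y_c(x)$ to the next point of $B_x$, and extend both functions by zero to $[0,1]^m$. By (F1) and (F2), there are $\poly$ such pairs, all in $\SA(\poly)$. The intervals $(y_c(x),y_c(x)+\lambda_c(x))$ partition $[0,1]\setminus B_x$.

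\textbf{(iii) Interpolation.} Discard the null set of $x$ for which $\Delta(x,\cdot)\equiv0$. If $\lambda_c(x)>0$, the function $\varphi(s)=f(x,y_c+s\lambda_c)$ is smooth on $(0,1)$, and $\varphi^{(n)}$ and $\varphi^{(n+1)}$ have constant signs. Thus $|\varphi^{(n)}|$ is monotone. Let $\rho<\min(s,1-s)$, and take an $n$-th difference with step $\rho/n$ on the side of $s$ where $|\varphi^{(n)}|$ is larger. Its modulus is at most $2^n$ and at least $(\rho/n)^n|\varphi^{(n)}(s)|$. Therefore
\[
|\varphi^{(n)}(s)|\le\big(2n/\min(s,1-s)\big)^n.
\]
Divide $[2^{-n},1-2^{-n}]$ into $O(n)$ intervals, each of length at most $1/(4e)$ times its distance to $\{0,1\}$. On each interval, interpolation at $n$ equally spaced nodes, including the endpoints, has error at most $(n/2e)^n/n!\le2^{-n}$. The Lagrange basis polynomials are bounded by $2^n$. The omitted ends contribute at most $2\cdot2^{-n}$ to the integral in $s$. Index the terms by pairs of a cell $c$ and a node $s$, with $f_i(x)=f(x,y_c+s\lambda_c)$. Since $\sum_c\lambda_c=1$, we obtain \eqref{eq:fiber}.
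\end{proof}

\begin{lemma}[Approximate Closure Under Integration]\label{lem:int}
Let $f\in\SA(D)$ be defined on a unit cube, with $|f|\le1$, and let $n\ge1$.
\begin{enumerate}[label=(\alph*),wide]
\item The function $f$ is within $2^{-n}$ in $L^1$ of a function in $\PR(\poly)$ bounded by $1$.
\item The same holds for the integral of $f$ over any subset of its variables.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain errors $C2^{-n}$, since we may then increase $n$ by a constant.

(a) We use induction on the dimension, the case of dimension zero being trivial. Apply Lemma~\ref{lem:fiber}. The map $(u,y_0,\lambda)\mapsto u\,\ell_i((\cdot-y_0)/\lambda)$, taken to be zero for $\lambda\le0$, is Lipschitz from $[-1,1]^3$ to $L^1(\R)$. Its constant is at most $C(\sup|\ell_i|+\operatorname{Var}\ell_i)\le Cn2^n$. By induction, replace $f_i,y_i,\lambda_i$ by functions in $\PR(\poly)$, bounded by $1$, with $L^1$ errors $2^{-C(D+n)}$. For large $C$ this changes the sum in \eqref{eq:fiber} by at most $2^{-n}$ in $L^1([0,1]^{m+1})$.

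Each new term lies in $\PR(\poly)$. Indeed, its three ingredients are rational on each of $\poly$ common cells, and there the conditions defining its support become polynomial sign conditions after clearing denominators. The sum of these $\poly$ terms, clipped to $[-1,1]$, is the required function.

(b) By \eqref{eq:fiber}, $\int_0^1f(x,y)\,dy$ is within $3\cdot2^{-n}$ of $\sum_i\lambda_i(x)f_i(x)\int\ell_i$ for almost every $x$. Apply (a) to each $\lambda_if_i$ with accuracy $2^{-C(D+n)}$, then add and clip. For several variables, repeat the argument using $\PR(\poly)\subset\SA(\poly)$.
\end{proof}

\subsection{From Mean Approximation to Uniform Networks}

Maxima, minima and clipping to a bounded interval are computed exactly by networks of bounded size. Multiplication by a constant of modulus at most $2^N$ is exact with size $O(N)$. The product of two numbers in $[-2^N,2^N]$ is computed within $2^{-N}$ with size $O(N)$ \citep{yar,epgb}. Now consider a program of $\poly$ such operations and additions, whose constants and intermediate values are bounded by $2^{\poly}$. Each operation amplifies small errors by at most $2^{\poly}$. The program can therefore be emulated within $2^{-\poly}$ by a network of size $\poly$.

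\begin{lemma}[Uniform Emulation]\label{lem:net}
For each $m$ there is $C_m$ with the following property. Let $n\ge1$, and let $\varphi:[0,1]^m\to[-1,1]$ satisfy $|\varphi(x)-\varphi(x')|\le2^n|x-x'|^{1/4}$. If $\|\varphi-f\|_{L^1}\le2^{-C_mn}$ for some $f\in\SA(D)$, then a network of size $\poly$ approximates $\varphi$ uniformly within $2^{-n}$.
\end{lemma}

\begin{proof}
\textbf{(i) Approximation in the mean.} Put $\zeta=2^{-C_mn}$. Clip $f$ and use Lemma~\ref{lem:int}(a) to find $\tilde f\in\PR(\poly)$ with $|\tilde f|\le1$ and $\|\varphi-\tilde f\|_{L^1}\le2\zeta$. Remove the zero polynomial from its defining family. Discard the cells whose measure in the cube is less than $\zeta$ divided by the number of cells. The remaining cells $c$ are defined by strict inequalities, and $\tilde f=P_c/Q_c$ on $c$. Normalize the defining polynomials and the $Q_c$ to have supremum norm $1$ on the cube.

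For a polynomial $P$ of degree $E$ and a measurable $\Omega\subset[0,1]^m$, the Remez inequality of \citet{bg} states that
\[
\sup_{[0,1]^m}|P|\le(4m/|\Omega|)^E\sup_\Omega|P|.
\]
Since $|P_c|\le1$ on $c\cap[0,1]^m$, all our polynomials are bounded by $2^{\poly}$ on the cube. By Markov's inequality, so are their coefficients. The Remez inequality also gives $\lambda=2^{-\poly}$ such that, outside a set of measure $\zeta$, all defining polynomials and all $Q_c$ have modulus at least $\lambda$.

Outside that set, $\ind_c$ is the minimum of the numbers $\pm P/\lambda$ clipped to $[0,1]$, where $P$ ranges over the defining family and the signs are those of $c$. Also,
\[
Q_c\prod_{j<N}\big(1+(1-Q_c^2)^{2^j}\big)=\frac{1-(1-Q_c^2)^{2^N}}{Q_c}
\]
approximates $1/Q_c$ there to the required accuracy with $N=\poly$. So $\sum_c\ind_cP_c/Q_c$ is approximated there by a program of the kind described above. Emulating and clipping it gives a network $\Psi$ of size $W=\poly$ with $\|\Psi-\varphi\|_{L^1}\le8\zeta$.

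\textbf{(ii) Removing the exceptional set.} Let $\rho=2^{-8n-8}/\sqrt m$, and let $\xi$ be uniform on the cube. Fix $x$ and put $x_\xi=(1-\rho)x+\rho\xi$. Then $|\varphi(x_\xi)-\varphi(x)|\le2^{-n-2}$, and
\[
\mathbb P\big(|\Psi-\varphi|(x_\xi)>2^{-n-2}\big)\le2^{n+2}\rho^{-m}\cdot8\zeta\le\tfrac14
\]
if $C_m$ is large. Take an odd number $N'$ of independent copies of $\xi$. By Hoeffding's inequality, the median of the values $\Psi(x_\xi)$ is within $2^{-n-1}$ of $\varphi(x)$, except with probability $e^{-N'/8}$. This median is $2^{CW}$-Lipschitz in $x$. A union bound over a net of mesh $2^{-C(W+n)}$ shows that some choice of $N'=O(W+n)$ copies gives error at most $2^{-n}$ everywhere. The median is computed by $O(N'^2)$ maxima and minima.
\end{proof}

Invertible affine changes of variables preserve complexity. Lemmas~\ref{lem:int} and~\ref{lem:net} therefore apply, after rescaling, to boxes in $[-2^{Cn},2^{Cn}]^m$ with sides at least $2^{-Cn}$. They also allow bounds and H\"older constants $2^{Cn}$ and accuracies $2^{-Cn}$. We use them in this form.

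\begin{lemma}[Gluing]\label{lem:glue}
Let $1/\rho\in\mathbb N$ and $|\varphi|\le C$. Suppose that for each $z_0\in\{\rho^2,2\rho^2,\dots,1\}\times(\rho\mathbb Z^d\cap\St)$, a network approximates $\varphi$ within $\eps$ on $Z_{3\rho}(z_0)$. These networks can be combined into one with error $2\eps$ on $[0,1]\times\St$. The additional size is $O(\rho^{-d-2}\log\frac1{\rho\eps})$ and the additional depth is $O(\log\frac1{\rho\eps})$. For a single time $t$, the same holds with the $O(\rho^{-d})$ points of $\{t\}\times(\rho\mathbb Z^d\cap\St)$ and with $\rho^{-d}$ in place of $\rho^{-d-2}$.
\end{lemma}

\begin{proof}
Use the partition of unity by tensor-product hat functions of mesh $\rho^2$ in time and $\rho$ in space. Within $[0,1]\times\St$, the hat centered at $(t,x)$ is supported in $Z_{3\rho}(\min(t+\rho^2,1),x)$. Clip the output of the corresponding network to $[-C,C]$, multiply it by the hat to accuracy $c\eps\rho^{d+2}$, and sum. For a single time, use spatial hats only.
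\end{proof}

\section{Detailed Proofs for Section~\ref{sec:local}}

\subsection{Proof of Proposition~\ref{prop:barrier} (Saturation of Linear Methods)}\label{app:barrier}

\begin{proof}
\textbf{(i) The profile.} In reversed time the equation is $\partial_tu=\Delta u+|\nabla u|$. Let $U$ solve $U_t=U_{yy}-U_y$ on $(0,\pi)$, with Neumann conditions and $U(0,y)=\cos y$. It is smooth on $[0,\pi]$ for $t>0$. The function $-U_y$ solves the same equation with Dirichlet conditions and initial value $\sin y$, so $U_y<0$ in the interior. The even $2\pi$-periodic extension of $U$ is therefore a classical solution of $U_t=U_{yy}+|U_y|$. By uniqueness, $V_{e,c}(x)=w(e\cdot x+c)$ with $w=U(1,\cdot)$.

Hopf's lemma gives $w''(0)<0<w''(\pi)$. Since $U_{yt}=0$ at both endpoints, we have $w'''(0+)=w''(0)$ and $w'''(\pi-)=w''(\pi)$. As $w$ is even, $w'''$ jumps at $0$. For even integers $k$, repeated integration by parts gives
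\[
\int_0^\pi w(y)\cos ky\,dy=k^{-4}\big(w''(0)-w''(\pi)\big)+O(k^{-5}).
\]
Thus the Fourier coefficients satisfy $|\hat w_k|\ge k^{-4}/C$ for all large even $k$.

\textbf{(ii) The dimension bound.} Let $\chi$ be a smooth probability density supported in $\St$. Let $\Pi$ be the orthogonal projection in $L^2(\chi\,dx)$ onto the complexification of the approximating space, and let $p$ be its rank. We have
\[
\frac1{2\pi}\int_0^{2\pi}V_{e,c}(x)\exp(-ikc)\,dc=\hat w_k\exp(ik\,e\cdot x).
\]
Hence $E_\xi(x)=\exp(i\xi\cdot x)$ satisfies $\|(I-\Pi)E_\xi\|\le C\eps|\xi|^4$ whenever $|\xi|$ is a large even integer.

Let $R$ be a small constant times $\eps^{-1/4}$. Move each point of $4\mathbb Z^d$ with $R\le|\xi|\le2R$ radially by at most $1$, so that its length becomes an even integer. This yields at least $R^d/C$ frequencies at mutual distance at least $2$, each with $\|\Pi E_\xi\|^2\ge3/4$. Since $\hat\chi$ decays rapidly, the Gram matrix of these functions has bounded norm. Therefore $\sum_\xi\|\Pi E_\xi\|^2\le Cp$, and $p\ge R^d/C$.
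\end{proof}

\subsection{Proof of Theorem~\ref{thm:local} (Local Networks)}\label{app:local}

\begin{proof}
All constants are independent of $z_0,h,\omega,D,n,k$ and of the step $j$ below.

\textbf{(i) A perturbed heat equation.} Let $A=\partial_M\bar F(z_0,J(z_0))$, so that $\frac\nu2I\le A\le CI$. Put
\[
N(z,p,M)=\ind_{\{t\ge0\}}\big(\bar F(z,p,M)-\Tr(AM)\big),\qquad f(z)=N(z,J(z)).
\]
Since $v$ is continuous across $t=0$, we have $\partial_tv-\Tr(A\nabla^2v)=f$ in distributions on $(-\infty,1)\times\R^d$. The function $f$ is bounded and $\gamma$-H\"older in $x$.

Let $\mathcal B\subset\mathcal B_0$ be the smallest coordinate box containing $J(Z_h(z_0))$, and let $\Pi$ denote coordinatewise clipping to $\mathcal B$. This box has diameter at most $Ch^\gamma$. Assumption~\ref{ass:noise} therefore gives, on $Z_h(z_0)\times\mathcal B$,
\begin{equation}\label{eq:small}
|N(z,p,M)-N(z,p',M')|\le C|p-p'|+Ch^\kappa|M-M'|.
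\end{equation}
The model provides $\tilde N\in\SA(D^C)$ with $|N-\tilde N|\le\omega$ on the same set.

\textbf{(ii) Potential estimates.} Let $G$ be the fundamental solution of $\partial_t-\Tr(A\nabla^2)$, extended by zero for $t\le0$. Let $P_\tau$ be spatial convolution with $G(\tau,\cdot)$, and let $*$ denote space-time convolution. For $0\le j\le k+1$ put
\[
h_j=2^{-j}h,\qquad Z_j=Z_{h_j}(z_0),\qquad q=d+3,\qquad\|\varphi\|_j=|Z_j|^{-1/q}\|\varphi\|_{L^q(\R^{1+d})}.
\]
If $\varphi$ is supported in $[t_0-h_j^2,t_0]\times\R^d$, then
\begin{equation}\label{eq:pot}
h_j^{-2}\sup_{Z_j}|G*\varphi|+h_j^{-1}\sup_{Z_j}|\nabla G*\varphi|+\|\nabla^2(G*\varphi)\|_j\le C\|\varphi\|_j.
\end{equation}
The first two bounds follow from H\"older's inequality, since $q>d+2$. The third is the parabolic Calder\'on--Zygmund inequality \citep[Chapter~IV]{lsu}.

Put $\varphi_j=\ind_{Z_j}f$. A spatial translation by $y$ changes $\varphi_j$ by at most $C(|y|^\gamma+(|y|/h_j)^{1/q})$ in the norm $\|\cdot\|_j$. As $h_j\ge2^{-n-1}$, we can choose $\tau=2^{-Cn}$ such that
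\begin{equation}\label{eq:tau}
\|\varphi_j-P_\tau\varphi_j\|_j\le2^{-n}\qquad(0\le j\le k).
\end{equation}

\textbf{(iii) The influence of the exterior.} The function $w_j=v-G*\varphi_j$ is bounded by $C$ and solves the homogeneous heat equation inside $Z_j$. Rescale $Z_j$ to unit size. Iterating the interior gradient estimate on nested backward cylinders bounds every space-time derivative of order $s$ on $Z_{j+1}$ by $(Cs)^{2s}$. Taylor polynomials of degree $s-1$ on a grid of mesh $c/s$ therefore have error at most $2^{-s}$. The same argument applies to $\nabla w_j$ and $\nabla^2w_j$. Undoing the scaling, we find that for every $n'\ge n$ these three functions are within $2^{-n'}$ on $Z_{j+1}$ of functions in $\SA(n'^C)$.

\textbf{(iv) One Picard step.} We construct functions $f_j\in\SA(D_j)$, supported in $Z_j$ and bounded by $\sup|\tilde N|\le C$. Start with $f_0=0$ and $D_0=2$. Put $e_j=\|\varphi_j-f_j\|_j$, so that $e_0\le C$. Given $f_j$, define
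\[
v_j=w_j+G*P_\tau f_j,\qquad J_j=(\nabla v_j,\nabla^2v_j).
\]
Then $v-v_j=G*(\varphi_j-P_\tau f_j)$. Since $P_\tau$ contracts $L^q$, estimates \eqref{eq:pot} and \eqref{eq:tau} give
\begin{equation}\label{eq:vj}
h_j^{-2}\sup_{Z_j}|v-v_j|+h_j^{-1}\sup_{Z_j}|\nabla(v-v_j)|+\|\ind_{Z_j}\nabla^2(v-v_j)\|_j\le C(e_j+2^{-n}).
\end{equation}

We claim that, for every $n'\ge n$,
\begin{equation}\label{eq:tame}
v_j\text{ and }J_j\text{ are within }2^{-n'}\text{ in mean over }Z_{j+1}\text{ of functions in }\SA\big((D_j+n')^C\big).
\end{equation}
Step (iii) handles $w_j$. For $|\beta|\le2$, the other term is
\[
\partial_x^\beta(G*P_\tau f_j)(z)=\int_{Z_j}\ind_{\{t'<t\}}\,\partial_x^\beta G(t-t'+\tau,x-x')\,f_j(z')\,dz'.
\]
The kernel has the form $S\exp(-\xi)$. Here $S$ and $\xi\ge0$ are semialgebraic of bounded complexity, and $|S|\le2^{Cn}$. Replace $\exp(-\xi)$ by zero for $\xi>Cn'$, and by a Taylor polynomial of degree $O(n')$ for $\xi\le Cn'$. With suitable constants, this changes the integrand by at most $2^{-n'-2}$ and places it in $\SA((D_j+n')^C)$. Lemma~\ref{lem:int}(b) now proves \eqref{eq:tame}.

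For $j<k$, let $\tilde J_j$ be the approximation of $J_j$ given by \eqref{eq:tame} with $n'=qn$, and set
\[
f_{j+1}(z)=\ind_{Z_{j+1}}(z)\,\tilde N\big(z,\Pi\tilde J_j(z)\big).
\]
By (F2), $D_{j+1}\le(D_j+D+n)^C$. The difference $\Pi J_j-\Pi\tilde J_j$ is bounded, and its mean modulus on $Z_{j+1}$ is at most $C2^{-qn}$. Its normalized $L^q$ norm there is thus at most $C2^{-n}$. Since $\Pi J=J$ and $\Pi$ is $1$-Lipschitz in each coordinate, \eqref{eq:small} and \eqref{eq:vj} yield
\[
e_{j+1}\le C(h+h^\kappa)(e_j+2^{-n})+C2^{-n}+\omega\le Ch^\kappa e_j+C2^{-n}+\omega.
\]

\textbf{(v) Conclusion.} Choose $h_*$ so that $Ch_*^\kappa\le1/2$. Then
\[
e_k\le C\big((Ch^\kappa)^k+2^{-n}+\omega\big),\qquad D_k\le(D+n)^{C^k}.
\]
By step (iii) and the formula for the regularized potential, $v_k$ and $\nabla v_k$ are bounded and Lipschitz on $Z_{k+1}$ with constants $2^{Cn}$. Apply \eqref{eq:tame} with $n'$ a large multiple of $n$, and then Lemma~\ref{lem:net}. This gives a network of size $(D_k+n)^C$ that approximates both functions uniformly within $2^{-3n}\le h^22^{-n}$. The theorem follows from \eqref{eq:vj} with $j=k$.
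\end{proof}

\section{Proofs for the Universal Approximation Analysis}

\subsection{Proof of Theorem~\ref{thm:main} (Approximation Beyond Regularity)}\label{app:main}

\begin{proof}
In each case we build a model of the Hamiltonian and apply Theorem~\ref{thm:local}. To recover $V^*$ and $\nabla V^*$, we add networks for the local Taylor polynomials of $g$ and $\nabla g$. We then apply Lemma~\ref{lem:glue} with $1/\rho=\lceil3\cdot2^{k+1}/h\rceil$.

\textbf{(i) Analytic dependence on the action.} Take
\[
h=c\eps^{1/(2+\alpha)},\qquad k=\lceil\alpha/\kappa\rceil,\qquad n=k+\lceil(2+\alpha)\log_2(1/h)\rceil.
\]
On $Z_h(z_0)\cap\{t\ge0\}$, replace $\Sigma,b,r,\nabla g,\nabla^2g$ inside the maximum defining $\bar F$ by their parabolic Taylor polynomials at $z_0$. The error is at most $Ch^\alpha$.

The Taylor coefficients of $(\Sigma,b,r)$ are uniformly bounded linear functionals on $C^\alpha$, so they are analytic in $a$ with bounds independent of $z_0$. Cover $\A$ by a fixed finite family of small cubes on which their power series converge geometrically. Truncation at degree $O(n)$ adds an error $2^{-n}$. By (F2), the supremum over $a\in\A$ of the resulting piecewise polynomial lies in $\SA(n^C)$. We thus have an $(h,Ch^\alpha,n^C)$-model.

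Since $k$ is fixed, each local network has size $n^C$. Its errors are $Ch^{2+\alpha}$ for $V^*$ and $Ch^{1+\alpha}$ for $\nabla V^*$. We need $O(h^{-d-2})$ such networks, or $O(h^{-d})$ for a single time. This proves (i).

\textbf{(ii) Smooth dependence on the action.} Keep the same $h,k,n$, and let $\vartheta>0$. Cover $\A$ by $O(h^{-\vartheta d_a})$ cubes of side $h^\vartheta$, and expand in $a$ to degree $\lceil\alpha/\vartheta\rceil$. This gives a model with $\omega=C_\vartheta h^\alpha$ and $D\le C_\vartheta h^{-C\vartheta}$. The constant $C$ in the exponent comes from (F2) and does not depend on $\vartheta$. Neither does $k$. For small $\vartheta$, each local network therefore has size at most $C_\eta\eps^{-\eta}$.

\textbf{(iii) Analytic data.} For all $h$ below a fixed constant, Taylor expansion to degree $O(n)$ in both $z$ and $a$ gives an $(h,2^{-n},n^C)$-model. The same expansion approximates $g$ and $\nabla g$ within $2^{-n}$. Take
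\[
n=\lceil\log_2(C/\eps)\rceil,\qquad k=\lfloor c\log n\rfloor,\qquad h=c\,2^{-n/(\kappa k)}.
\]
For small $c$, the constant of Theorem~\ref{thm:local} satisfies $C^k\le\sqrt n$ and $(Ch^\kappa)^k\le2^{-n}$. For small $\eps$ we also have $n\ge k+\log_2(1/h)$. Both errors are then at most $\eps$, and the total size is at most
\[
C(2^k/h)^{d+2}\,n^{C\sqrt n}\le\exp(Cn/\log n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:operator} (A Neural Operator of Arbitrary Order)}\label{app:operator}

We need local models with a \emph{bounded} number of parameters, so that these parameters can be treated as extra variables in Appendix~\ref{app:calculus}. Separating consecutive scales by a small power of $h$ achieves this.

\begin{proof}
Constants may depend on $\eta$ and are uniform over $\mathcal D$.

\textbf{(i) The integral equation.} Let $\Theta(t,x)$ collect $b_l(1-t,x)$, $r_l(1-t,x)$, $\nabla g(x)$ and $\nabla^2g(x)$. Then $\|\Theta\|_{C^\alpha}\le C$. Let $G$ be the fundamental solution of $\partial_t-\frac12\Tr(\Sigma\nabla^2)$, and put $\mathbf G=(G,\nabla G)$. For $t\le1$,
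\[
(v,\nabla v)=\mathbf G*f,\qquad f=\ind_{\{t\ge0\}}H(\Theta,\nabla v),
\]
where
\[
H(\Theta,p)=\tfrac12\Tr(\Sigma\nabla^2g)+\max_{a\in\A}\sum_l\psi_l(a)\big(b_l\cdot(\nabla g+p)+r_l\big).
\]
The pair $(\Theta,\nabla v)$ stays in a fixed box. We clip the arguments of $H$ to this box, so that $H$ becomes a fixed bounded, Lipschitz, semialgebraic function.

\textbf{(ii) Scales and kernels.} Let $1/h$ be a large integer and let $\vartheta>0$ be small. Put
\[
k=\lceil\alpha\rceil,\quad L=\lceil\alpha/\vartheta\rceil,\quad h_j=h^{1+j\vartheta}\ \ (1\le j\le k),\quad\rho=h_{k+1}=1/\lceil h^{-1-(k+1)\vartheta}\rceil.
\]
Then $(h_{j+1}/h_j)^L\le h^\alpha$. With $R=\lceil\alpha\log(1/h)\rceil+2$, define the grid
\[
\mathcal G=\{\rho^2,2\rho^2,\dots,1\}\times(\rho\mathbb Z^d\cap[-R,R]^d).
\]
The \emph{tile} of $z_0\in\mathcal G$ is $(t_0-\rho^2,t_0]\times(x_0+[0,\rho)^d)$. The \emph{moments} of a function on this tile are its averages against the monomials of degree less than $L$ in $((t-t_0)/\rho^2,(x-x_0)/\rho)$.

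Fix a piecewise polynomial cutoff $0\le\chi\le1$ with $2L$ continuous derivatives, equal to $1$ for $|z|\le\frac12$ and to $0$ for $|z|\ge1$. Split $\mathbf G$ into a near part and a far part:
\[
\mathbf K_j=\chi(t/h_j^2,x/h_j)\,\mathbf G,\qquad\Gamma_j=\mathbf G-\mathbf K_j.
\]
Then $\|\mathbf K_j\|_{L^1}\le Ch$. For a space-time multi-index $\beta$, write $\|\beta\|=2\beta_t+|\beta_x|\ge|\beta|$. Gaussian bounds give, for $|\beta|\le2L$ and $|t|\le2$,
\begin{equation}\label{eq:far}
|\partial^\beta\Gamma_j(z)|\le Ch_j^{-\|\beta\|}E_j(z),\qquad E_j(z)=(h_j+|z|)^{-d-1}e^{-|x|}.
\end{equation}
We have $\int_{|t|\le2}E_j\le C$, and $E_j$ changes by a bounded factor over distances $O(h_j)$.

\textbf{(iii) Local blocks.} Attach to each $z_0\in\mathcal G$ a tuple $\pi=(P_0,\dots,P_k)$ of vector-valued polynomials in $z-z_0$. Their degrees are bounded by a constant and their coefficients lie in a box $[-h^{-C},h^{-C}]$. Define $f_0=0$ and
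\begin{equation}\label{eq:block}
Y_j=P_j+\mathbf K_j*f_{j-1},\qquad f_j=\ind_{\{t\ge0\}}H(P_0,Y_j')\qquad(1\le j\le k),
\end{equation}
where $Y_j'$ consists of the last $d$ components of $Y_j$. For small $h$ we have $3h_{j+1}+h_j\le3h_j$. The values of $Y_j$ on $Z_{3h_{j+1}}(z_0)$ then involve $f_{j-1}$ only on $Z_{3h_j}(z_0)$.

Let $n$ be any fixed large multiple of $\log(1/h)$. The kernel $\mathbf K_j$ is within $2^{-n}$ in $L^1$ of a function in $\SA(n^C)$ bounded by $2^{Cn}$. To see this, remove the times $t<2^{-Cn}$ and expand the exponential as in Appendix~\ref{app:local}. Now regard $Y_j$ and $f_j$ as functions of $(\pi,z)$, with $z\in Z_{3h_{j+1}}(z_0)$. The number of variables is bounded. By induction on $j$, using Lemma~\ref{lem:int}(b), (F2) and the Lipschitz continuity of $H$, these functions are within $h^{-C}2^{-n}$ in mean of functions in $\SA(n^C)$. Here the exponent of $h$ does not depend on $n$. The same then holds for the moments of $f_k$, as functions of $\pi$.

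The moments and $Y_k$ are Lipschitz in $\pi$. Since $f_{k-1}$ is bounded, the $L^1$ modulus of continuity of $\mathbf K_k$ shows that $Y_k$ is also $\frac14$-H\"older in $z$, with constant $h^{-C}$. Lemma~\ref{lem:net} thus gives two networks of size $\log^C(1/h)$, each uniformly accurate to $h^\alpha$. The first maps $\pi$ to the moments of $f_k$ on the tile. The second maps $(\pi,z)$ to $Y_k(z)$ for $z\in Z_{3\rho}(z_0)$. Neither depends on the problem in $\mathcal D$.

\textbf{(iv) Linear layers.} Place the sensors on the grid of mesh $(h^2,h)$ in $[0,1]\times[-R-1,R+1]^d$. Interpolate $b_l,r_l,g$ on a tensor stencil of fixed size near $z_0$, large enough to reproduce their Taylor polynomials, and differentiate the interpolant of $g$. This gives a polynomial $P_0$, linear in the samples, with
\begin{equation}\label{eq:P0}
|P_0-\Theta|\le Ch^\alpha\quad\text{on }Z_{3h}(z_0)\cap\{t\ge0\}.
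\end{equation}

Next let $\varphi$ be any measurable function that vanishes outside the tiles and satisfies $|\varphi|\le\sup|H|$. Suppose that its moments are known within $h^\alpha$. We claim that fixed discrete convolutions of these numbers produce, at every $z_0\in\mathcal G$, polynomials with
\begin{equation}\label{eq:Pj}
|P_j-\Gamma_j*\varphi|\le Ch^\alpha\quad\text{on }Z_{3h_{j+1}}(z_0)\qquad(1\le j\le k).
\end{equation}
By \eqref{eq:far}, the Taylor polynomial of $\Gamma_j*\varphi$ of degree $L-1$ at $z_0$ has error at most $C(h_{j+1}/h_j)^L\le Ch^\alpha$ there. So it suffices to compute each coefficient $\int\partial^\beta\Gamma_j(z_0-z)\varphi(z)\,dz$ within $Ch^\alpha h_j^{-\|\beta\|}$.

On the tile of each $z_1\in\mathcal G$, expand the kernel to degree $L-1$ about $z=z_1$. By \eqref{eq:far}, the total error is at most $C(\rho/h_j)^Lh_j^{-\|\beta\|}$. What remains is a linear combination of the moments. Its weights depend only on $z_0-z_1$, and their absolute values sum to at most $Ch_j^{-\|\beta\|}$. This proves the claim. It also shows that all coefficients lie in a fixed box $[-h^{-C},h^{-C}]$, which we take as the box in step (iii).

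With zero padding and the fast Fourier transform, these convolutions form an exact linear network of size $O(|\mathcal G|\log(1/h))$ and depth $O(\log(1/h))$.

\textbf{(v) One sweep contracts the error.} For $\lambda\ge1$ define
\[
\|u\|_\lambda=\operatorname*{ess\,sup}_{0\le t\le1,\ x\in\R^d}e^{-\lambda t-|x|}|u(t,x)|.
\]
Given $\varphi$ as above, compute $\pi$ at every grid point, and consider the exact functions \eqref{eq:block} for these computed parameters. On $Z_{3h_{j+1}}(z_0)$,
\[
(v,\nabla v)-Y_j=\Gamma_j*(f-\varphi)+(\Gamma_j*\varphi-P_j)+\mathbf K_j*(f-f_{j-1}).
\]
We have $|\Gamma_j|\le|\mathbf G|$ and $\int_0^1\!\int e^{-\lambda t+|x|}|\mathbf G|\,dx\,dt\le C\lambda^{-1/2}$. The first term is therefore at most $C\lambda^{-1/2}e^{\lambda t_0+|x_0|}\|f-\varphi\|_\lambda$. The second is controlled by \eqref{eq:Pj}. The third is at most $Ch\sup_{Z_{3h_j}(z_0)}|f-f_{j-1}|$. Moreover, \eqref{eq:P0} gives $|f-f_j|\le Ch^\alpha+C|\nabla v-Y_j'|$. Starting from $|f-f_0|\le C$ and using $h^k\le h^\alpha$, we obtain
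\begin{equation}\label{eq:sweep}
|(v,\nabla v)-Y_k|+|f-f_k|\le Ch^\alpha+C\lambda^{-1/2}e^{\lambda t_0+|x_0|}\|f-\varphi\|_\lambda\quad\text{on }Z_{3\rho}(z_0),
\end{equation}
with $C$ independent of $\lambda$ and $\varphi$.

Let $\varphi^+$ equal the local function $f_k$ on each tile, and let it vanish elsewhere. Outside the tiles, $e^{-|x|}|f|\le Ch^\alpha$ almost everywhere by the choice of $R$. Fix $\lambda$ large, and then take $h$ so small that $\lambda\rho^2\le1$. Estimate \eqref{eq:sweep} gives
\[
\|f-\varphi^+\|_\lambda\le\tfrac12\|f-\varphi\|_\lambda+Ch^\alpha.
\]
The function $\varphi^+$ is bounded by $\sup|H|$, and the blocks of step (iii) compute its moments within $h^\alpha$. Hence the sweep can be repeated with the same constants.

\textbf{(vi) Assembly.} Start from $\varphi=0$. After $O(\log(1/h))$ sweeps we have $\|f-\varphi\|_\lambda\le Ch^\alpha$. Compute $\pi$ once more. By \eqref{eq:sweep}, the output block at each $z_0$ with $x_0\in\St$ approximates $(v,\nabla v)$ within $Ch^\alpha$ on $Z_{3\rho}(z_0)$. Add the local interpolant of $g$ and its gradient, which takes a bounded number of approximate multiplications per point, and apply Lemma~\ref{lem:glue}.

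The resulting network has error $Ch^\alpha$, depth $\log^C(1/h)$ and size at most
\[
|\mathcal G|\log^C(1/h)\le h^{-(d+2)(1+(k+1)\vartheta)}\log^{C'}(1/h).
\]
It uses $O(h^{-d-2}R^d)$ sensors. Take $h$ of order $\eps^{1/\alpha}$, and choose $\vartheta$ with $(d+2)(k+1)\vartheta<\alpha\eta$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:lower} and Corollary~\ref{cor:iterates}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Both parts are standard counting arguments, applied to problems without control.

(i) Take a single action, $b=0$ and $\sigma=\sqrt2I$. Any $u\in C^{2+\alpha}$ is the value function for $r=-\partial_tu-\Delta u$ and $g=u(1,\cdot)$. Sums of bumps of height $c\rho^{2+\alpha}$, with arbitrary signs, on parabolic boxes of side $\rho$ give $\exp(c\eps^{-(d+2)/(2+\alpha)})$ value functions at mutual distance more than $4\eps$. Time-independent bumps give $\exp(c\eps^{-d/(2+\alpha)})$ such functions at a single time.

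There are at most $W^{CW}$ architectures of size $W$. At depth $\Lambda$, the output on the unit cube is $(CW)^{C\Lambda}$-Lipschitz in the weights. These networks are thus covered by $\exp(CW(\Lambda\log W+\log(1/\eps)))$ balls of radius $\eps$. Comparing the two counts proves (i).

(ii) Suppose that $m$ points are used. Divide $[\frac12,1]\times\St$ into at least $2m$ equal parabolic boxes of side $\rho\asymp m^{-1/(d+2)}$. Take $b=0$ and $g=0$. Let $r$ be a sum of nonnegative bumps of height $c\rho^\alpha$, one on each box whose interior contains no sample point. This problem has the same samples as the problem with $r=0$. Its value is $V^*(0,0)=\int_0^1\E\,r(t,\sigma W_t)\,dt\ge c\rho^\alpha$. Hence $2\eps\ge cm^{-\alpha/(d+2)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iterates}]
Put $A^*=\partial_tV^*+\frac12\Tr(\Sigma\nabla^2V^*)+b\cdot\nabla V^*+r$. By \eqref{eq:ek}, this function is bounded and $\gamma$-H\"older in $(t,x)$, uniformly in $a$. It satisfies $\max_aA^*=0$. For an action held fixed, It\^o's formula gives
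\begin{equation}\label{eq:ito}
\E\Big[\int_t^{t+\delta}r\,ds+V^*(t+\delta,X_{t+\delta})\Big]=V^*(t,x)+\delta A^*(t,x,a)+O(\delta^{1+\gamma/2}).
\end{equation}
By induction, $|\sup_aQ^{(i)}-V^*(t_i,\cdot)|\le Ci\delta^{1+\gamma/2}$. One more use of \eqref{eq:ito} gives $|Q^{(i)}-V^*(t_i,\cdot)|\le C\delta^{\gamma/2}$, which proves the first claim.

For the second, our assumptions are translation invariant. We may therefore carry out the construction of Theorem~\ref{thm:main}(i) on $[-R,R]^d$, with $R=\lceil C\log(1/\eps)\rceil$ and gradient accuracy $\eps$. This multiplies the size by a power of $\log(1/\eps)$. Since $b$ and $\sigma$ are bounded, a trajectory started in $\St$ leaves this cube with probability at most $\eps$. For uncontrolled $\sigma$,
\[
A^*=b\cdot\nabla V^*+r-\max_{a'}\{b\cdot\nabla V^*+r\},
\]
so a measurably chosen greedy action has $A^*\ge-C\eps$ inside the cube. Summing \eqref{eq:ito} along the trajectory proves the claim.
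\end{proof}

\section{Discussion}\label{app:discussion}

\subsection{Lipschitz Dependence on the Action Is Not Enough}

Theorem~\ref{thm:main} fails for $\alpha>2$ if the data are only Lipschitz in $a$. Let $\varphi$ be supported in $\St$, with $-I\le\nabla^2\varphi\le I$. Take $\A=[-1,2]^d$ and a smooth cutoff $\chi\ge0$ that is supported in $\A$ and equals $1$ on $\St$. The reward
\[
r(x,a)=\chi(x)\big(\varphi(a)+\nabla\varphi(a)\cdot(x-a)-\tfrac12|x-a|^2\big)
\]
is smooth in $x$ and Lipschitz in $a$, with bounds independent of $\varphi$. It satisfies $\max_ar(x,a)=\varphi(x)$.

Now take $b=0$, $g=0$, $\sigma=\sqrt2I$ and $\varphi=-\Delta w$. Then $V^*(0,\cdot)=w-e^{\Delta}w$. Let $w$ range over the signed sums of mean-zero bumps of width $\rho$ and height $c\rho^4$. Since $|e^\Delta w|\le C\rho^5$, we obtain $\exp(c\eps^{-d/4})$ value functions at mutual distance more than $4\eps$. By the count in Appendix~\ref{app:rest}, networks of polylogarithmic depth need size $\eps^{-d/4}$, up to logarithms.

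\subsection{Limitations}

Assumption~\ref{ass:noise} supplies the small factor in \eqref{eq:small}. If the optimal covariance jumps, the nonlinearity has the same strength at every scale, and a bounded number of Picard steps no longer suffices. The solutions can also be rougher: \citet{fr} constructs Bellman equations whose solutions have Hessians with arbitrarily small H\"older exponent. We do not know whether Theorem~\ref{thm:main} holds in that case.

Corollary~\ref{cor:iterates} reaches accuracy $O(\eps)$ for all $\delta\le\eps^{2/\gamma}$. We do not prove the high-order rates for coarser time steps.

Finally, the constants and the powers of the logarithm grow rapidly with $d$, $d_a$ and $\alpha$. The theorems show that the networks exist. They give no bound on the cost of finding the weights, by training or otherwise.

\end{document}
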